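# On EVaR Optimization for Risk-Sensitive Reinforcement Learning: A Disproof and a Corrected Bellman Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Ni and Lai on entropic value-at-risk (EVaR) asserts that a Bellman operator on pairs of states and confidence levels has a unique fixed point, and that this fixed point is the optimal EVaR of the discounted cost. **The second assertion is false, so the theorem cannot be proved at full strength.** Hau, Delage, Ghavamzadeh and Petrik have already refuted the decomposition behind it. We give a short disproof in which the error is almost the entire range of the cost. We then show that changing the operator cannot help: no one-step equation in the state and the confidence level is satisfied by the optimal EVaR in every Markov decision process. Finally, we give a short, self-contained proof of a corrected theorem, known in substance, in which the exponential risk parameter replaces the confidence level. It provides a unique fixed point, the exact optimal EVaR over all history-dependent policies, and an optimal policy.

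## I. Introduction

In reinforcement learning (RL), an agent controls a Markov decision process (MDP) and usually seeks a small expected discounted cost. Since an expectation says little about rare and expensive outcomes, *risk-sensitive* RL replaces it with a risk measure. One candidate is the *entropic value-at-risk* (EVaR) of Ahmadi-Javid [1], which is the worst expected cost over a Kullback-Leibler (KL) ball around the nominal distribution.

Ni and Lai [2] propose a value iteration for EVaR in which the confidence level is added to the state. They follow the treatment of *conditional value-at-risk* (CVaR) by Chow et al. [3], which uses a decomposition of Pflug and Pichler [4]. Their main result [2, Theorem 2] says that the resulting fixed point is the optimal EVaR.

However, Hau et al. [5, Theorem 4.1] show that the EVaR decomposition used there fails even with a single action. They correct it for policy evaluation and note that the correction fails for policy optimization. They also refute the CVaR recursion, while proving that a recursion in the confidence level does work for value-at-risk. Godbout and Durand [6] exhibit an MDP in which no policy on the augmented CVaR state space is optimal at all initial levels. This leaves the question of whether some other operator could rescue the theorem of [2].

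We answer this question negatively and prove what can be retained. Theorem 1 strengthens the counterexample of [5]: for a total cost in $\{0,1\}$, the fixed point can be near $0$ while the true value is near $1$. Theorem 2 excludes every one-step equation in the state and the confidence level. To our knowledge, this statement is new. Both results follow from elementary bounds for a Bernoulli variable.

Theorem 3 is the corrected statement, and we claim no novelty for it. Its recursion goes back to work on discounted exponential utility, in particular Chung and Sobel [7]; see also [8] and [9, Theorem 3.1]. The reduction of EVaR optimization to this recursion is due to Hau, Petrik and Ghavamzadeh [10]. Our proof is the classical verification argument, applied directly at infinite horizon. It avoids the dual representation, decomposition theorem and tail subproblems of [2], as well as the auxiliary finite-horizon control problems of [2], [9], [10]. No result of these papers is assumed.

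Section II collects the facts we need about risk measures, and Section III states the problem and the claim of [2]. Section IV contains the negative results and Section V the corrected theorem. Section VI concludes, and the proofs are in the appendices.

## II. Preliminaries

For a bounded random variable $Z$ under a probability measure $P$, the entropic risk is

$$\rho_t(Z)=t^{-1}\ln \mathbb E[e^{tZ}]\quad(0<t<\infty),\qquad \rho_0(Z)=\mathbb E[Z],\qquad \rho_\infty(Z)=\operatorname{ess\,sup}Z.$$

It has the following standard properties.

(P1) *Monotonicity and translation invariance*: $Z\le Z'$ implies $\rho_t(Z)\le\rho_t(Z')$, and $\rho_t(Z+c)=\rho_t(Z)+c$. Hence $|\rho_t(Z)-\rho_t(Z')|\le\|Z-Z'\|_\infty$.

(P2) *Scaling*: $\rho_t(cZ)=c\rho_{ct}(Z)$ for $c>0$.

(P3) *Tower property*: $\rho_t(Z)=\rho_t(\rho_t(Z\mid H))$ for a discrete random variable $H$, where the inner risk uses the conditional law.

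(P4) *Dependence on $t$*: $t\mapsto\rho_t(Z)$ is nondecreasing and continuous on $[0,\infty]$.

(P5) *Gibbs inequality*: $\mathbb E_Q[Z]\le\rho_t(Z)+t^{-1}D_{KL}(Q\|P)$ for $Q=\xi P$ and $0<t<\infty$, where $D_{KL}(Q\|P)=\mathbb E_Q[\ln\xi]$.

Properties (P1)–(P3) are immediate from the definition. Property (P4) is the corresponding fact about power means of $e^Z$. Property (P5) is Jensen's inequality $\mathbb E_Q\ln(e^{tZ}/\xi)\le\ln\mathbb E_P[e^{tZ}]$.

For a confidence level $y\in\mathcal Y=(0,1]$, put $\kappa_y(t)=t^{-1}\ln(1/y)$. Extend it continuously to a map $[0,\infty]\to[0,\infty]$, so that $\kappa_1\equiv0$. Then

$$\mathrm{EVaR}_y(Z)=\inf_{0<t<\infty}\{\rho_t(Z)+\kappa_y(t)\}=\inf_{0\le t\le\infty}\{\rho_t(Z)+\kappa_y(t)\}.\tag{1}$$

The first equality is the definition [1], and the second follows from (P4). By (P2), EVaR is positively homogeneous.

**Lemma 1.** *For $p,y\in(0,1]$, let $f(p,y)$ be the $\mathrm{EVaR}_y$ of a Bernoulli variable with mean $p$.*

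*(a) We have $p\le f(p,y)\le1$, and $f(p,y)=1$ if and only if $y\le p$.*

*(b) If $p<1$, then*

$$\min\Big\{1,\frac{\ln y}{\ln p}\Big\}\le f(p,y)\le\frac{\ln(2/y)}{\ln(1/p)}.$$

*Proof.* See Appendix A. □

## III. EVaR Optimization

Consider an MDP with a finite or countable state space $\mathcal X$, finite nonempty action sets $\mathcal A(x)$, costs $|C(x,a)|\le C_{max}$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. We call $x'$ a *successor* of $(x,a)$, and of $x$, if $P(x'|x,a)>0$. Let $\Pi_H$ be the set of possibly randomized policies that choose $a_n$ from the history $h_n=(x_0,a_0,\dots,x_n)$. The total cost and the optimal value are

$$Z=\sum_{n\ge0}\gamma^nC(x_n,a_n),\qquad J(x,y)=\inf_{\mu\in\Pi_H}\mathrm{EVaR}_y(Z\mid x_0=x,\mu).$$

The operator of [2] acts on bounded functions on $\mathcal X\times\mathcal Y$ by

$$\mathbf T[V](x,y)=\min_{a\in\mathcal A(x)}\Big[C(x,a)+\gamma\sup_{\xi}\sum_{x'}\xi(x')V(x',y\xi(x'))P(x'|x,a)\Big].\tag{2}$$

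Here $\xi$ ranges over the probability densities with respect to $P(\cdot|x,a)$ that satisfy $D_{KL}(\xi P\|P)\le\ln(1/y)$. Terms with $\xi(x')P(x'|x,a)=0$ are omitted.

Formula (2) needs a convention, because $y\xi(x')$ can exceed $1$. The *restricted convention*, used in [5], discards every such $\xi$. The *clipped convention* replaces levels above $1$ by $1$. We treat both.

**Claim** ([2, Theorem 2]). *(i) The equation $\mathbf T[V]=V$ has a unique solution $V^*$. (ii) $V^*=J$.*

Part (i) is true among bounded functions. Under either convention, the sum in (2) is an average of values of $V$. Thus $\mathbf T$ is a $\gamma$-contraction in the supremum norm, and Banach's theorem applies. The issue is part (ii).

**Remark 1.** The model in [2] also permits $\gamma\in\{0,1\}$. For $\gamma=0$, both sides of (ii) equal $\min_aC(x,a)$. For $\gamma=1$, part (i) fails, because adding a constant to a solution gives another solution.

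## IV. Value Iteration on the Confidence Level

We first show that part (ii) fails by almost the whole range of the cost.

**Theorem 1.** *For every $\gamma\in(0,1)$ and integer $k\ge1$, there are a four-state MDP with one action, a state $x_0$ from which $Z\in\{0,1\}$, and a level $y$ such that, under either convention,*

$$V^*(x_0,y)\le\frac1k,\qquad J(x_0,y)\ge\frac{k}{k+1}.$$

*Proof.* See Appendix B. □

One might try to repair (2) with a different uncertainty set or a different update of the level. The next definition covers all such attempts.

**Definition 1.** *A one-step equation is a rule, the same for all MDPs, that determines $V(x,y)$ from $x$, $y$, $\gamma$, $C(x,\cdot)$, $P(\cdot|x,\cdot)$ and the entire functions $V(x',\cdot)$ at the successors $x'$ of $x$. No regularity of the rule is assumed.*

**Theorem 2.** *For every $\gamma\in(0,1)$, there are two MDPs with the same five states, actions and costs, and a state $x_0$, such that:*

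*(a) the transitions from $x_0$ agree, and $x_0$ is not its own successor;*

*(b) the optimal values $J(x,y)$ agree for all $x\ne x_0$ and all $y\in\mathcal Y$;*

*(c) the optimal values $J(x_0,2^{-8})$ differ.*

*Consequently, no one-step equation is satisfied by $J$ in every MDP.*

*Proof.* See Appendix C. □

**Remark 2.** The argument in [2] has two invalid steps, both of kinds identified in [5]. Its equation (6) applies the CVaR update $y\mapsto y\xi$ to EVaR. Its equation (20) exchanges a minimum over policies with a maximum over $\xi$. Theorem 2 shows that correcting the first step cannot be enough.

## V. Value Iteration on the Risk Parameter

By Theorem 2, a correct recursion must carry different information. Following [10], we use the parameter $t$ in (1). Both $t$ and the policy are minimized, so their order can be exchanged freely.

**Definition 2.** *For bounded $W:\mathcal X\times[0,\infty]\to\mathbb R$, let*

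$$\mathbf S[W](x,t)=\min_{a\in\mathcal A(x)}\big[C(x,a)+\rho_t\big(\gamma W(x',\gamma t)\big)\big],\qquad x'\sim P(\cdot|x,a).\tag{3}$$

**Theorem 3.** *The operator $\mathbf S$ is a $\gamma$-contraction and has a unique bounded fixed point $W^*$. For every $(x,y)\in\mathcal X\times\mathcal Y$,*

$$\min_{\mu\in\Pi_H}\mathrm{EVaR}_y(Z\mid x_0=x,\mu)=\min_{t\in[0,\infty]}\{W^*(x,t)+\kappa_y(t)\},\tag{4}$$

*and both minima are attained. Let $t^*$ minimize the right side, and let $u$ select a minimizing action in $\mathbf S[W^*]$ at each point of $\mathcal X\times[0,\infty]$. Then the deterministic Markovian policy $a_n=u(x_n,\gamma^nt^*)$ is optimal.*

*Proof.* See Appendix D. □

In particular, value iteration from any bounded $W_0$ satisfies, for all $x$ and $y$,

$$\Big|\inf_t\{\mathbf S^n[W_0](x,t)+\kappa_y(t)\}-J(x,y)\Big|\le\gamma^n\|W_0-W^*\|_\infty.$$

Theorem 3 also yields one inequality of the original claim. This is an infinite-horizon, controlled version of the one-step bound in [5, Theorem 4.2].

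**Corollary 1.** *Under the restricted convention, $V^*\le J$, with equality at $y=1$.*

*Proof.* See Appendix E. □

## VI. Conclusion

The operator of [2] has a unique bounded fixed point, but this fixed point can understate the optimal EVaR by almost the full range of the cost. No other one-step equation in the same variables is exact. Replacing the confidence level by the exponential risk parameter restores exactness, at the price of one scalar minimization at the end. A question for future work is how closely a one-step equation in the confidence level can approximate the optimal value.

## References

[1] A. Ahmadi-Javid, "Entropic value-at-risk: A new coherent risk measure," *Journal of Optimization Theory and Applications*, vol. 155, no. 3, pp. 1105–1123, 2012.

[2] X. Ni and L. Lai, "EVaR optimization for risk-sensitive reinforcement learning," manuscript, University of California, Davis, 2022.

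[3] Y. Chow, A. Tamar, S. Mannor, and M. Pavone, "Risk-sensitive and robust decision-making: a CVaR optimization approach," *arXiv:1506.02188*, 2015.

[4] G. C. Pflug and A. Pichler, "Time-consistent decisions and temporal decomposition of coherent risk functionals," *Mathematics of Operations Research*, vol. 41, no. 2, pp. 682–699, 2016.

[5] J. L. Hau, E. Delage, M. Ghavamzadeh, and M. Petrik, "On dynamic programming decompositions of static risk measures in Markov decision processes," in *Proc. Advances in Neural Information Processing Systems*, 2023. arXiv:2304.12477.

[6] M. Godbout and A. Durand, "On the fundamental limitations of dual static CVaR decompositions in Markov decision processes," *arXiv:2507.14005*, 2025.

[7] K.-J. Chung and M. J. Sobel, "Discounted MDP's: Distribution functions and exponential utility maximization," *SIAM Journal on Control and Optimization*, vol. 25, no. 1, pp. 49–62, 1987.

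[8] N. Bäuerle and U. Rieder, "More risk-sensitive Markov decision processes," *Mathematics of Operations Research*, vol. 39, no. 1, pp. 105–120, 2014.

[9] N. Bäuerle, M. Pitera, and Ł. Stettner, "Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control," *arXiv:2601.06998*, 2026.

[10] J. L. Hau, M. Petrik, and M. Ghavamzadeh, "Entropic risk optimization in discounted MDPs," in *Proc. International Conference on Artificial Intelligence and Statistics*, PMLR vol. 206, pp. 47–76, 2023.

## Appendix A: Proof of Lemma 1

Let $m(t)=1-p+pe^t$, so that $f(p,y)=\inf_{t>0}t^{-1}\ln(m(t)/y)$. Property (P4) gives $f\ge p$, and taking $t=\infty$ in (1) gives $f\le1$.

If $c\in[0,1]$ and $y\le p^c$, then for every $t>0$,

$$m(t)\ge\max\{1,pe^t\}\ge(pe^t)^c\ge ye^{ct}.$$

Hence $f\ge c$. This proves the lower bound in (b), and shows that $f=1$ when $y\le p$.

If $y>p$, then $m(t)<ye^t$ for large $t$, so $f<1$. Finally, for $p<1$, the choice $t=\ln(1/p)$ gives $m(t)\le2$ and proves the upper bound in (b). □

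## Appendix B: Proof of Theorem 1

Put $p=e^{-k}$ and $y=p^k$, and consider the following chain.

| State | Cost | Next state |
|---|---|---|
| $x_0$ | $0$ | $s$ with probability $y$, otherwise $o$ |
| $s$ | $0$ | $b$ with probability $p$, otherwise $o$ |
| $b$ | $\gamma^{-2}$ | $o$ |
| $o$ | $0$ | $o$ |

From $x_0$, the total cost is Bernoulli with mean $p^{k+1}$. Lemma 1(b) gives

$$J(x_0,y)=f(p^{k+1},p^k)\ge\frac{k}{k+1}.$$

At $o$ and $b$ the only density is $\xi=1$. The fixed-point equation therefore gives $V^*(o,\cdot)=0$ and $V^*(b,\cdot)=\gamma^{-2}$.

At $s$ with level $z$, every feasible $Q=\xi P$ has $Q(b)\le f(p,z)$, by (P5) and (1). Hence Lemma 1(b) gives

$$\gamma V^*(s,z)\le f(p,z)\le\frac{\ln(2/z)}{k}.$$

At $x_0$ with level $y$, the number $z=y\xi(s)$ is both the next level and the probability $Q(s)$. In particular $z\le1$, and $z=0$ contributes zero. Therefore

$$V^*(x_0,y)\le\sup_{0<z\le1}\frac{z\ln(2/z)}{k}=\frac{2}{ek}\le\frac1k.\qquad\square$$

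## Appendix C: Proof of Theorem 2

Put $p=2^{-8}$. The two MDPs are obtained by taking $\theta=1$ and $\theta=1/2$ below. Only $s$ offers a choice of action.

| State | Cost | Next state |
|---|---|---|
| $x_0$ | $0$ | $s$ with probability $p$, otherwise $o$ |
| $s$, action 1 | $0$ | $b_1$ with probability $\theta$, otherwise $o$ |
| $s$, action 2 | $0$ | $b_2$ with probability $p$, otherwise $o$ |
| $b_i$, $i=1,2$ | $i\gamma^{-2}$ | $o$ |
| $o$ | $0$ | $o$ |

Part (a) is clear, and the values at $b_1,b_2,o$ do not depend on $\theta$.

Starting from $s$ or $x_0$, any policy produces a mixture of the two laws of $Z$ given by the two actions. For each $t$, the moment generating function of a mixture is at least the smaller of the two. Thus randomization does not reduce EVaR, and

$$\gamma J(s,y)=\min\{f(\theta,y),\,2f(p,y)\},\qquad J(x_0,y)=\min\{f(p\theta,y),\,2f(p^2,y)\}.$$

We now apply Lemma 1. If $y\le1/2$, then $f(\theta,y)=1$ for both values of $\theta$. If $y\ge1/2$, then

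$$2f(p,y)\le\frac{2\ln4}{\ln256}=\frac12\le\theta\le f(\theta,y).$$

In either case $J(s,y)$ is independent of $\theta$, which proves (b).

At the level $y=p$, we have

$$2f(p^2,p)\ge1,\qquad f(p,p)=1,\qquad f(p/2,p)<1.$$

Thus $J(x_0,p)=1$ for $\theta=1$, whereas $J(x_0,p)<1$ for $\theta=1/2$. This proves (c).

A one-step equation at $(x_0,p)$ receives identical inputs in the two MDPs, so it cannot return both values. □

## Appendix D: Proof of Theorem 3

*Fixed point.* By (P1), $\mathbf S$ preserves boundedness and $\|\mathbf S[W]-\mathbf S[W']\|_\infty\le\gamma\|W-W'\|_\infty$. Banach's theorem gives a unique bounded fixed point $W^*$.

*Verification.* Fix $x_0=x$, $t\in[0,\infty]$ and $\mu\in\Pi_H$. Put

$$Z_n=\sum_{j<n}\gamma^jC(x_j,a_j),\qquad M_n=Z_n+\gamma^nW^*(x_n,\gamma^nt).$$

Given $(h_n,a_n)$, the state $x_{n+1}$ has law $P(\cdot|x_n,a_n)$. By (P1), (P2) and $W^*=\mathbf S[W^*]$,

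$$\rho_t(M_{n+1}\mid h_n,a_n)=Z_n+\gamma^n\Big[C(x_n,a_n)+\rho_{\gamma^nt}\big(\gamma W^*(x_{n+1},\gamma^{n+1}t)\mid h_n,a_n\big)\Big]\ge M_n.$$

Equality holds when $a_n=u(x_n,\gamma^nt)$. By (P1) and (P3), the sequence $\rho_t(M_n)$ is therefore nondecreasing under every policy, and constant under this one. Since $M_0=W^*(x,t)$ and $M_n\to Z$ uniformly, (P1) yields

$$W^*(x,t)=\min_{\mu\in\Pi_H}\rho_t(Z\mid x,\mu),\tag{5}$$

with the minimum attained by $a_n=u(x_n,\gamma^nt)$. Exchanging two infima, we obtain from (1) and (5)

$$J(x,y)=\inf_\mu\inf_t\{\rho_t(Z\mid x,\mu)+\kappa_y(t)\}=\inf_t\{W^*(x,t)+\kappa_y(t)\}.\tag{6}$$

Here $t$ may range over either $(0,\infty)$ or $[0,\infty]$.

*Attainment.* Let $\mathcal K$ be the set of bounded $W$ for which every $W(x,\cdot)$ is nondecreasing and continuous on $[0,\infty]$. It contains $0$ and is closed under uniform limits.

Fix $W\in\mathcal K$ and $(x,a)$, and write $Y_t(x')=\gamma W(x',\gamma t)$. The map $t\mapsto\rho_t(Y_t)$ is nondecreasing by (P1) and (P4). It is continuous on $[0,\infty)$ by bounded convergence, using $\rho_t(Y_t)=\mathbb E[Y_t]+O(t)$ at $0$. For every successor $x'$ of $(x,a)$ and $0<t<\infty$,

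$$Y_t(x')+t^{-1}\ln P(x'|x,a)\le\rho_t(Y_t)\le\rho_\infty(Y_\infty).$$

Letting $t\to\infty$ and then taking the supremum over $x'$ proves continuity at $\infty$. A minimum over finitely many actions preserves monotonicity and continuity. Hence $\mathbf S$ maps $\mathcal K$ into itself, and $W^*\in\mathcal K$.

The last infimum in (6) is therefore attained at some $t^*$ in the compact interval $[0,\infty]$. For the policy $\mu^*$ given by $a_n=u(x_n,\gamma^nt^*)$, equations (1) and (5) give

$$\mathrm{EVaR}_y(Z\mid x,\mu^*)\le W^*(x,t^*)+\kappa_y(t^*)=J(x,y).$$

Thus $\mu^*$ is optimal and (4) holds. □

## Appendix E: Proof of Corollary 1

Fix $x,y,a$ and $0<t<\infty$. Let $\xi$ be feasible under the restricted convention, and put $Q=\xi P(\cdot|x,a)$. Apply (6) at each $(x',y\xi(x'))$ with parameter $\gamma t$, and then apply (P5):

$$\begin{aligned}
\gamma\,\mathbb E_Q[J(x',y\xi(x'))]&\le\mathbb E_Q[\gamma W^*(x',\gamma t)]-t^{-1}\mathbb E_Q[\ln\xi]+\kappa_y(t)\\
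&\le\rho_t(\gamma W^*(x',\gamma t))+\kappa_y(t).
\end{aligned}$$

Take the supremum over $\xi$, add $C(x,a)$ and minimize over $a$. This gives $\mathbf T[J](x,y)\le W^*(x,t)+\kappa_y(t)$, so $\mathbf T[J]\le J$ by (6). Since $J$ is bounded and $\mathbf T$ is a monotone contraction,

$$V^*=\lim_{n\to\infty}\mathbf T^n[J]\le J.$$

At $y=1$, only $\xi\equiv1$ is feasible. Hence $V^*(\cdot,1)$ and $W^*(\cdot,0)$ are bounded fixed points of the same contraction, the risk-neutral Bellman operator, and so they coincide. Since $\mathrm{EVaR}_1=\rho_0$, equation (5) identifies them with $J(\cdot,1)$. □
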